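# A Sharp Trade-off Between Contraction and Non-Convex Speed for SVRG- and SARAH-Type Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loopless SVRG contracts coupled trajectories on strongly convex finite sums, while loopless SARAH is faster on non-convex ones. We show that the first property has an unavoidable cost in the second. Our result covers gradient estimators that combine full gradients and two-point differences of uniformly sampled components, with problem-independent bounded weights, and that are exact when the components coincide. Suppose such an estimator uses $O(1)$ gradients per iteration and is stable at step size $\alpha$ on smooth strongly convex sums, uniformly in the dimension. Then, for any constant step size, its worst-case guarantee for a random iterate on non-convex sums requires $\Omega(\max\{\sqrt n,\min\{n^{2/3},n\alpha L\}\}\,L\Delta/\varepsilon^2)$ gradients as $\varepsilon\to0$. A nested loopless estimator, analyzed with a Lyapunov function on pairs of trajectories, attains this bound for every $\alpha\le 1/(1600L)$.

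## 1 Introduction

We study stochastic methods for the finite-sum problem:

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}\tag{1}$$

where $n\ge2$ and each $f_i$ is $L$-smooth. We write $\Delta=F(x_0)-\inf F$, and $\kappa=L/\mu$ when $F$ is $\mu$-strongly convex.

The two standard low-memory gradient estimators for (1) are SVRG [7] and SARAH [16], along with their loopless versions L-SVRG [6, 10] and L-SARAH [12, 13]. When the $f_i$ are convex and $F$ is strongly convex, both loopless methods have complexity $O((n+\kappa)\log\frac1\varepsilon)$. For L-SARAH this was shown by El Hanchi [4], and Condat and Richtárik [3] cover the Polyak–Łojasiewicz and weakly convex cases. Without convexity, the known guarantees differ. To reach $\mathbb E\|\nabla F\|^2\le\varepsilon^2$, SVRG uses $O(n+n^{2/3}L\Delta/\varepsilon^2)$ gradients [1, 17], while the SARAH estimator uses $O(n+\sqrt nL\Delta/\varepsilon^2)$ [5, 12, 13].

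SVRG has an advantage of its own: two runs driven by the same random choices can be compared directly. Such comparisons underlie its analysis as a sampler [2] and its generalization bounds [11]. The discussion in [4] notes that the Lyapunov function for L-SARAH does not appear to extend to two coupled runs. It also suggests that this obstacle to sampling might help explain SARAH's non-convex performance. SARAH has since been used for sampling, with small steps and an entropy argument [9], but that analysis does not relate contraction to non-convex speed.

In this note, we prove such a relation for the class of *difference estimators* defined in Section 2, which contains both methods and allows arbitrary bias. With $O(1)$ gradients per iteration, the best non-convex complexity compatible with stability at step size $\alpha\le1/(1600L)$ is as follows, up to absolute constants:

| stable step size | best coefficient of $L\Delta/\varepsilon^2$ |
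|---|---|
| $\alpha L\ge n^{-1/3}$ | $n^{2/3}$ |
| $n^{-1/2}\le\alpha L\le n^{-1/3}$ | $n\alpha L$ |
| $\alpha L\le n^{-1/2}$ | $\sqrt n$ |

So within this class, no redesign of L-SARAH keeps its non-convex rate and admits a coupled version of the analysis in [4] at a step size of order $1/L$. Oracle lower bounds such as that of [5] cannot detect this, since the rate $\sqrt n$ is achievable once stability is dropped.

## 2 Algorithms

All methods below iterate $x_{k+1}=x_k-\alpha v_k$ with a constant step size.

**Definition 1.** A *difference estimator* has the form:

$$v_k=\sum_{t\le k}a_{k,t}\nabla F(x_t)+\sum_{\sigma:\,t_\sigma\le k}w_{k,\sigma}\big[\nabla f_{i_\sigma}(x_{t_\sigma})-\nabla f_{i_\sigma}(x_{p_\sigma})\big]\tag{2}$$

The samples $\sigma$, their times $p_\sigma<t_\sigma$, and the real weights $a,w$ form the *schedule*. The schedule may be random, but its law does not depend on the problem. Given the schedule, the indices $i_\sigma$ are independent and uniform on $[n]$. We require:

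- *Consistency:* $\sum_ta_{k,t}g_t+\sum_\sigma w_{k,\sigma}(g_{t_\sigma}-g_{p_\sigma})=g_k$ for every real sequence $g$.
- *Regularity:* for each $K$, the part of the schedule entering $v_0,\dots,v_K$ is finite and takes finitely many values. Moreover, some $\Lambda<\infty$ satisfies $\sum_{\sigma:t_\sigma=t}|w_{k,\sigma}|\le\Lambda$ for all $k,t$.

Consistency says that $v_k=\nabla F(x_k)$ when all components coincide. None of our bounds depends on $\Lambda$. The class contains SVRG and SARAH continued from the last iterate, their loopless versions started from a full gradient, and their minibatch and nested versions with replacement.

Our upper bound uses Algorithm 1. Its nested reference points come from SNVRG [18], and its random refreshes from [6, 10]. For $m=1$ it is a version of L-SVRG.

> **Algorithm 1: Nested loopless estimator**
>
> **Parameters:** step size $\alpha>0$, and $m=4^{J-1}\le n$ with $J\ge1$. Set $m_0=n$, and for $1\le j\le J$ set $m_j=4^{J-j}$ and $B_j=\lceil m\,8^{1-j}\rceil$.
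>
> **Initialization:** $\bar x_0=\dots=\bar x_J=x_0$, $\;v^{(0)}=\nabla F(x_0)$, $\;v^{(1)}=\dots=v^{(J)}=0$.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Sample $U$ uniformly from $[0,1]$. Level $j$ is *refreshed* if $U\le1/m_j$.
> 2. Set $\bar x_j=x_k$ for every refreshed level.
> 3. If level $0$ is refreshed, set $v^{(0)}=\nabla F(\bar x_0)$.
> 4. For every refreshed $j\ge1$, let $v^{(j)}$ be the average of $\nabla f_i(\bar x_j)-\nabla f_i(\bar x_{j-1})$ over $B_j$ fresh uniform indices $i$.
> 5. Set $v_k=\sum_{j=0}^Jv^{(j)}$ and $x_{k+1}=x_k-\alpha v_k$.

Level $J$ is always refreshed, and refreshing level $j-1$ also refreshes level $j$. The sum in step 5 therefore telescopes when the components coincide, so this is a difference estimator.

## 3 Assumptions & inequalities

We evaluate one estimator in two regimes, allowing a different step size in each.

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.*

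**Assumption 2.** *Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is bounded below.*

**Definition 2.** Let $\mathrm{cost}_K$ count the gradients entering $v_0,\dots,v_{K-1}$, at $n$ per distinct full gradient and $2$ per distinct sample. The *cost per iteration* is $c:=\limsup_K\mathbb E[\mathrm{cost}_K]/K$.

Consistency forces an evaluation at every iterate, so $c\ge1$.

**Definition 3.** An estimator is *stable at step size $\alpha$* if for every $\mu\in(0,L]$ there is $C<\infty$ with the following property. In every dimension, on every problem satisfying Assumption 1, any two runs sharing the schedule and the indices satisfy:

$$\mathbb E\|x_k-x_k'\|^2\le C\|x_0-x_0'\|^2\qquad\forall k$$

The constant $C$ may depend on $n,\mu,L,\alpha$ and the estimator. Stability is weaker than contraction. It follows from any coupled Lyapunov function that does not increase in expectation, dominates $\|x_k-x_k'\|^2$, and starts at $O(\|x_0-x_0'\|^2)$, with constants depending only on those quantities.

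**Definition 4.** An estimator has *non-convex constant $N$* if for every $K$ there is a step size $\eta$ such that, on every problem satisfying Assumption 2:

$$\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le NL\Delta$$

This is the usual guarantee for a uniformly random iterate. As $\varepsilon\to0$, it gives a complexity of $cN\cdot L\Delta/\varepsilon^2$. Taking $f_i=Lx^2/2$ shows that $N\ge2$.

We use two standard facts. The first follows from [15, Theorems 2.1.5 and 2.1.9].

**Lemma 1.** *Under Assumption 1, for all $x,x'$:*

$$2\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\mu\|x-x'\|^2+\frac1{nL}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2$$

**Lemma 2.** *Let $\zeta_\sigma=(\nabla f_{i_\sigma}-\nabla F)(x_{t_\sigma})-(\nabla f_{i_\sigma}-\nabla F)(x_{p_\sigma})$. Then $v_k=\nabla F(x_k)+\sum_\sigma w_{k,\sigma}\zeta_\sigma$. Given the schedule, the $\zeta_\sigma$ ordered by $t_\sigma$ are martingale differences.*

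The identity is consistency. The martingale property holds because $x_t$ depends only on the indices of samples with $t_\sigma<t$.

## 4 Analysis

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Our main result is the following lower bound:

**Theorem 1.** *Suppose a difference estimator has cost $c$ and non-convex constant $N$, and is stable at step size $\alpha$. Then:*

$$cN\gtrsim\max\Big\{\sqrt n,\ \min\Big\{n^{2/3},\ \frac{n\alpha L}{c}\Big\}\Big\}$$

On $f_i=\frac\mu2\|x\|^2$, every difference estimator runs gradient descent. Contracting by a factor $\varepsilon$ thus takes order $\frac{c}{\alpha L}\kappa\log\frac1\varepsilon$ gradients for large $\kappa$. Theorem 1 says that a contraction cost of $O(\kappa\log\frac1\varepsilon)$ forces $cN\gtrsim n^{2/3}$. Conversely, $cN=O(\sqrt n)$ forces a contraction cost of $\Omega(\sqrt n\,\kappa\log\frac1\varepsilon)$. Both statements hold whatever the batch sizes.

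For example, L-SARAH with refresh probability $1/n$ has $c\le3$ and $N\le2(1+\sqrt{n-1})$ [3, Theorem 2.3]. For large $n$, it is therefore not stable at the step size $1/(4L)$ used in [4].

**Theorem 2.** *Algorithm 1 has cost $c\le8$, and:*

*(a) Under Assumption 1, if $\alpha\le1/(1600L\sqrt m)$, two coupled runs satisfy:*

$$\mathbb E\|x_k-x'_k\|^2\le4n(1-\rho)^k\|x_0-x_0'\|^2,\qquad\rho:=\min\Big\{\frac{\alpha\mu}2,\frac1{2n}\Big\}$$

*(b) It has non-convex constant $40n/\sqrt m$. For $m=1$, it also has non-convex constant $8n^{2/3}$.*

The rate in (a) has the form obtained for a single trajectory in [4]. The second claim in (b) is the known SVRG rate [1, 17], which we reprove for completeness.

Given $\alpha\le1/(1600L)$, take either $m=1$ or the largest power of $4$ not exceeding $\min\{n,(1600\alpha L)^{-2}\}$. Combining the two theorems gives:

**Corollary 1.** *For $0<\alpha\le1/(1600L)$, the best non-convex constant among difference estimators with $c\le8$ that are stable at $\alpha$ is $\Theta(\max\{\sqrt n,\min\{n^{2/3},n\alpha L\}\})$.*

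### 4.1 Useful Lemmas

By rescaling, we take $L=1$ here and in Section 4.2. The proof of Theorem 1 studies the accumulated error of the estimator. A low cost makes its long increments large (Lemma 3), and a good non-convex constant makes its short increments small (Lemma 4). Stability prevents small short increments from adding up to a large long one (Lemma 6).

Let $u_i\in\mathbb R^n$ be the $i$-th coordinate vector minus $(\frac1n,\dots,\frac1n)$. Then $\sum_iu_i=0$ and $\|u_i\|^2=1-\frac1n$. For a real sequence $g$, define:

$$e_k(g):=\sum_\sigma w_{k,\sigma}(g_{t_\sigma}-g_{p_\sigma})u_{i_\sigma},\qquad Y_k(g):=\sum_{l<k}e_l(g),\qquad\bar Y_k^\tau(g):=\frac1\tau\sum_{l=k}^{k+\tau-1}Y_l(g)$$

Thus $e_k(g)$ is the output of (2) when $\nabla f_i(x_t)$ is replaced by $g_tu_i$. The increment at scale $\tau$ is:

$$D_k^\tau(g):=\bar Y^\tau_{k+\tau}(g)-\bar Y_k^\tau(g)=\frac1\tau\sum_{a,b=0}^{\tau-1}e_{k+a+b}(g)$$

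For a profile $\gamma:\mathbb Z\to\mathbb R$, let $\gamma^k$ be the sequence $t\mapsto\gamma(k-t)$. Finally, set:

$$\operatorname{Av}[X_k]:=\limsup_K\frac1K\sum_{k<K}\mathbb EX_k$$

This average is invariant under shifts of $k$, and $\operatorname{Av}[\|X_k\|^2]^{1/2}$ satisfies the triangle inequality.

**Lemma 3.** *Let $1\le T\le n/(6c)$ be an integer and $\varphi_0(a):=\min\{1,\max\{0,a/T\}\}$. Then:*

$$\operatorname{Av}\big[\|D_k^T(\varphi_0^k)\|^2\big]\ge\frac{T^2}{4n}$$

*Proof of Lemma 3.* Among the gradients entering $v_0,\dots,v_{k+2T-1}$, let $Q_k$ count those belonging to a full gradient at $x_t$, or to a sample with $t_\sigma=t$, for some $k-T<t<k+2T$. Each gradient is counted for at most $3T$ values of $k$, so $\operatorname{Av}[Q_k]\le3Tc\le n/2$. By Markov's inequality, $\liminf_K\frac1K\sum_{k<K}\mathbb P(Q_k<n)\ge\frac12$.

Suppose $Q_k<n$. The count then contains no full gradient and fewer than $n/2$ samples. The sequence $G=1-\varphi_0^k$ vanishes for $t\le k-T$ and equals $1$ for $t\ge k$. For $k\le l<k+2T$, consistency therefore gives:

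$$\sum_\sigma w_{l,\sigma}(G_{t_\sigma}-G_{p_\sigma})=1$$

Only counted samples contribute to this sum. So in every coordinate not drawn by those samples, $e_l(\varphi_0^k)=-e_l(G)$ equals $1/n$. Hence $D_k^T(\varphi_0^k)$ has at least $n/2$ coordinates equal to $T/n$, and its squared norm is at least $T^2/(2n)$. □

**Lemma 4.** *Suppose the estimator has non-convex constant $N$, and let $\tau\ge N$ be an integer. For each $k$, let $g^{(k)}$ be a deterministic sequence with $|g^{(k)}_{t+1}-g^{(k)}_t|\le\lambda$ for all $t$. Then:*

$$\operatorname{Av}\big[\|D^\tau_k(g^{(k)})\|^2\big]\lesssim\tau^2N^2\lambda^2$$

*Proof of Lemma 4.* Fix $K>2N+2\tau$. Let $\eta$ be the step size for horizon $2K$, and let $\mu=\min\{\frac12,\frac1{4\eta K}\}$. On $\mathbb R\times\mathbb R^n$, consider the $1$-smooth functions:

$$f_i(s,y)=\frac\mu2s^2+\frac14\|y\|^2+\frac12s\langle u_i,y\rangle,\qquad F(s,y)=\frac\mu2s^2+\frac14\|y\|^2$$

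Starting from $(1,0)$, Definition 4 gives:

$$\sum_{t<2K}\mathbb E\Big[\mu^2s_t^2+\frac14\|y_t\|^2\Big]\le\frac{N\mu}2$$

By Lemma 2, $\mathbb E[s_t\mid\text{schedule}]=(1-\eta\mu)^t$, which is at least $\frac12$ for $t\le2K$. Hence $\mu\le N/K<\frac12$. It follows that:

$$\eta\mu=\frac1{4K},\qquad\frac1\eta\le4N\le4\tau,\qquad\sum_{t<2K}\mathbb E\|y_t\|^2\le\frac{2N^2}K$$

Writing $s$ for the sequence $(s_t)$, the update of $y$ reads $e_l(s)=-y_l-\frac2\eta(y_{l+1}-y_l)$. The differences telescope in $D_k^\tau$, so:

$$\|D_k^\tau(s)\|\le\Big(1+\frac2{\eta\tau}\Big)\sum_{l=k}^{k+2\tau-1}\|y_l\|\le9\sum_{l=k}^{k+2\tau-1}\|y_l\|$$

By Cauchy–Schwarz, $\sum_{k<K}\mathbb E\|D_k^\tau(s)\|^2\lesssim\tau^2N^2/K$.

Now write $D_k^\tau(g)=\sum_\sigma\omega_{k,\sigma}(g_{t_\sigma}-g_{p_\sigma})u_{i_\sigma}$, where $\omega$ depends only on the schedule. For deterministic $g$, and also for $g=s$ by Lemma 2, the terms are orthogonal:

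$$\mathbb E\|D_k^\tau(g)\|^2=\Big(1-\frac1n\Big)\mathbb E\sum_\sigma\omega_{k,\sigma}^2(g_{t_\sigma}-g_{p_\sigma})^2$$

For $k<K$, only samples with $t_\sigma<2K$ appear. For these, Jensen's inequality gives:

$$\mathbb E\big[(s_{t_\sigma}-s_{p_\sigma})^2\mid\text{schedule}\big]\ge\frac{(t_\sigma-p_\sigma)^2}{64K^2}$$

Thus $\mathbb E\|D_k^\tau(g^{(k)})\|^2\le64K^2\lambda^2\,\mathbb E\|D_k^\tau(s)\|^2$. Sum over $k<K$ and divide by $K$. □

Let $\mathcal G_t$ be the $\sigma$-field generated by the vectors $e_l(g)$, for $l<t$ and deterministic $g$. It is finite by regularity. The next lemma shows that a fixed problem can imitate Hessians chosen adaptively from this history.

**Lemma 5.** *Suppose the estimator is stable at $\alpha$. Let $\mu\le\frac18$ satisfy $3\alpha\mu<1$, and let $C$ be the corresponding constant in Definition 3. For $t<K$ and $i\in[n]$, let $H_{t,i}$ be a $\mathcal G_t$-measurable symmetric matrix with $3\mu I\preceq H_{t,i}\preceq\frac34I$. Run the method from a deterministic $z_0$, with $H_{t,i}z_t$ in place of $\nabla f_i(x_t)$. Then $\mathbb E\|z_K\|^2\le C\|z_0\|^2$.*

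*Proof of Lemma 5.* We construct a problem in variables $x=(b,z)$. The variable $b$ consists of a scalar clock, markers $b^{(0)},\dots,b^{(K-1)}\in\mathbb R^n$, and one scalar tag for each pair $(t,E)$, where $t<K$ and $E$ is an atom of $\mathcal G_t$. Begin with $f_i=\frac{3\mu}2\|x\|^2$. Start the clock at $1$ and all other coordinates at $0$. The clock then takes the distinct values $(1-3\alpha\mu)^t$. We modify the $f_i$ in three steps.

*Markers.* Choose disjoint closed balls $O_t$, $t<K$, around the successive values of $b$. Add to $f_i$ a smooth compactly supported function of $b$ that equals $\delta\langle u_i,b^{(t)}\rangle$ on each $O_t$. For small $\delta>0$, its Hessian has norm at most $\mu/2$, and $b_t$ stays in the interior of $O_t$. With $\mathbf 1_t$ the indicator sequence of time $t$, we have:

$$b_{k+1}^{(t)}=(1-3\alpha\mu)b_k^{(t)}-\alpha\delta\,e_k(\mathbf 1_t)$$

So the markers at times up to $k$ generate $\mathcal G_k$.

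*Tags.* We arrange, by induction on $t$, that $b_t$ is $\mathcal G_t$-measurable and takes distinct values on distinct atoms. This holds for $t=0$. Suppose it holds for $t$. For each atom $E$, add to all the $f_i$ a common smooth function of $b$. Support it in a small ball around the value of $b_t$ on $E$, and let it equal $\delta_t$ times the tag $(t,E)$ near that value. Choose these balls disjoint and inside $O_t$.

For small $\delta_t>0$, the added Hessian has norm at most $\mu/2$, and later iterates stay in the interiors of their balls $O_k$. The clock and markers are unaffected. By consistency, the tag $(t,E)$ of $b_{t+1}$ equals $-\alpha\delta_t$ on $E$ and $0$ elsewhere. So $b_{t+1}$ determines the atom of $\mathcal G_t$, and its markers then determine the atom of $\mathcal G_{t+1}$.

*Hessians.* Let $x_{t,E}$ be the value of $(b_t,0)$ on $E$. These points are distinct. For each of them, add to $f_i$ the function:

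$$\tfrac12z^\top(H_{t,i}-3\mu I)z\cdot\chi(\|x-x_{t,E}\|),\qquad\chi(r):=\chi_0\big(\delta'\log(r/r_0)\big)$$

Here $H_{t,i}$ takes its value on $E$. The function $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-1]$, and vanishes on $[0,\infty)$. Choose $r_0$ so that the supports are disjoint.

We have $r|\chi'(r)|+r^2|\chi''(r)|=O(\delta')$ and $\|z\|\le\|x-x_{t,E}\|$. The added Hessian is therefore $\chi\cdot\operatorname{diag}(0,H_{t,i}-3\mu I)$ plus an error of norm at most $\mu$, once $\delta'$ is small. Altogether $\mu I\preceq\nabla^2f_i\preceq(\frac34+2\mu)I$, so Assumption 1 holds.

The last additions have zero gradient on $\{z=0\}$, so they leave the trajectory unchanged. At $x_t$, the Hessian of $f_i$ is block diagonal, with $z$-block $H_{t,i}$. By the chain rule, the derivative of $x_K$ with respect to $x_0$ in the direction $(0,z_0)$ is $(0,z_K)$. There are finitely many outcomes, so Definition 3 passes to this derivative. □

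The next lemma is the main step. Its proof is inspired by the link between absence of arbitrage under transaction costs and martingales [8]. If the accumulated error has a predictable trend, convex functions can exploit it to push two runs apart.

**Lemma 6.** *Suppose the estimator is stable at $\alpha$. Let $\tau<T\le A$ be positive integers with $\tau$ dividing $T$, and let $\gamma:\mathbb Z\to[0,1]$ vanish outside $[1,A]$. Then:*

$$\operatorname{Av}\big[\|\bar Y^\tau_{k+T}(\gamma^k)-\bar Y_k^\tau(\gamma^k)\|^2\big]\le9\sum_{j=0}^{T/\tau-1}\operatorname{Av}\big[\|D^\tau_{k+j\tau}(\gamma^k)\|^2\big]+\frac{4096A}{\alpha^2\tau}$$

*Proof of Lemma 6.* Fix $k\ge A$, and put $g=\gamma^k$ and $M=T/\tau\ge2$. Define:

$$W_j:=\bar Y^\tau_{k+j\tau}(g),\qquad d_j:=W_j-W_{j-1},\qquad U_k:=\Big\|\sum_{j=1}^Md_j\Big\|^2,\qquad V_k:=\sum_{j=1}^M\|d_j\|^2$$

It suffices to show that $\operatorname{Av}[U_k-9V_k]\le4096A/(\alpha^2\tau)$.

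*One episode.* The episode attached to $k$ is the interval $[k-A,k+T+\tau)$, of length $\ell\le3A$. Start $y_t\in\mathbb R^n$ at $0$, and feed the method the inputs $h_{t,i}=\bar h_t+\frac14g_tu_i$ during the episode, with zero inputs before it. By consistency:

$$y_{t+1}=y_t-\alpha\bar h_t-\frac\alpha4e_t(g)$$

We will choose $\mathcal G_t$-measurable vectors $\bar h_t$ and scalars $\psi_t$ such that:

$$\langle h_{t,i},y_t\rangle-2\|h_{t,i}\|^2\ge\psi_t\qquad\forall i\in[n]\tag{3}$$

For $t<k$, take $\bar h_t=y_t/4$. The left side of (3) equals $\frac18(\|y_t\|^2-g_t^2\|u_i\|^2)$, so we may take $\psi_t=-\frac18$.

For $t\ge k$ we have $g_t=0$, and we take $\psi_t=\langle\bar h_t,y_t\rangle-2\|\bar h_t\|^2$. On the blocks $I_j=[k+j\tau,k+(j+1)\tau)$, set:

$$\bar h_t=\begin{cases}0&t\in I_0\cup I_1\\[2pt] \frac\alpha{64}d_j&t\in I_{j+1},\ 1\le j\le M-2\\[2pt] -\frac\alpha{64}\sum_{j\le M-2}d_j&t\in I_M\end{cases}$$

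These vectors are adapted and sum to zero. For $t\ge k$:

$$y_t=y_k-\frac\alpha4\big(Y_t(g)-Y_k(g)\big)-\alpha\sum_{k\le l<t}\bar h_l$$

Since the $\bar h_t$ sum to zero, $\sum_{k\le l<t}\langle\bar h_t,\bar h_l\rangle=-\frac12\sum_{t\ge k}\|\bar h_t\|^2$, where the left sum runs over all pairs $l,t$. Therefore:

$$\begin{aligned}\sum_{t\ge k}\langle\bar h_t,y_t\rangle&\ge-\frac\alpha4\sum_{t\ge k}\langle\bar h_t,Y_t(g)\rangle=\frac{\alpha^2\tau}{256}\sum_{j\le M-2}\langle d_j,W_M-W_{j+1}\rangle\\&=\frac{\alpha^2\tau}{256}\sum_{j'\ge j+2}\langle d_j,d_{j'}\rangle\ge\frac{\alpha^2\tau}{512}(U_k-3V_k)\end{aligned}$$

Next, $\|\sum_{j\le M-2}d_j\|^2\le2U_k+4V_k$, so $2\sum_{t\ge k}\|\bar h_t\|^2\le\frac{\alpha^2\tau}{4096}(4U_k+10V_k)$. Summing over the whole episode:

$$\Pi_k:=\sum_t(\psi_t-1)\ge\frac{\alpha^2\tau}{1024}(U_k-9V_k)-4A$$

It remains to prove that $\operatorname{Av}[\Pi_k]\le0$.

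*Chaining episodes.* During the episode, only samples whose time $t_\sigma$ lies in it contribute to $e_t(g)$. Hence $\|e_t(g)\|\le\Lambda\ell$. It follows that $\|y_t\|$, $|\psi_t-1|$ and $|\Pi_k|$ are bounded by a deterministic constant $B$ independent of $k$.

Suppose $\operatorname{Av}[\Pi_k]>0$. Then some progression $k_j=k_1+(j-1)\ell$, whose episodes are consecutive and disjoint, satisfies:

$$\pi:=\limsup_P\frac1P\sum_{j\le P}\mathbb E\Pi_{k_j}>0$$

Let $\epsilon>0$ be small, independently of $P$, and set $\mu=\epsilon^2/100$. We apply Lemma 5 to $z=(Z,z^{(1)},\dots,z^{(P)})\in\mathbb R\times(\mathbb R^n)^P$, started at $(1,0,\dots,0)$. Before the first episode, take $H_{t,i}=3\mu I$. For small $\epsilon$, this leaves $Z\ge\frac12$.

In episode $j$, let $Z_*$ be the initial value of $Z$, and put $a=\epsilon Z_*$. On the blocks other than $Z$ and $z^{(j)}$, take $H_{t,i}=3\mu I$, with no cross terms. On $(Z,z^{(j)})$, we want $H_{t,i}$ to map:

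$$\hat z=(Z_t,ay_t)\quad\text{to}\quad\hat h=(\beta_t,ah_{t,i}),\qquad\beta_t:=-\frac{a^2(\psi_t-1)}{Z_t}$$

The block $z^{(j)}$ has received zero inputs so far, and the inputs to $Z$ never depend on $i$. So consistency then gives $z_t^{(j)}=ay_t$ and $Z_{t+1}=Z_t-\alpha\beta_t$.

To see that such matrices exist, take $\epsilon$ small enough that $Z_t\in[Z_*/2,2Z_*]$, $2\beta_t^2\le a^2/2$ and $\|\hat z\|^2\le5Z_*^2$ throughout the episode. By (3):

$$\langle\hat h,\hat z\rangle-2\|\hat h\|^2\ge a^2-2\beta_t^2\ge\frac{\epsilon^2}{10}\|\hat z\|^2$$

In particular $\langle\hat h,\hat z\rangle\ge0$. Hence $\xi=\hat h-3\mu\hat z$ satisfies:

$$\langle\xi,\hat z\rangle-2\|\xi\|^2\ge\Big(\frac{\epsilon^2}{10}-3\mu-18\mu^2\Big)\|\hat z\|^2>0$$

The matrix $3\mu I+\xi\xi^\top/\langle\xi,\hat z\rangle$ maps $\hat z$ to $\hat h$. It is $\mathcal G_t$-measurable and lies between $3\mu I$ and $\frac34I$, as required.

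Finally, $Z_{t+1}^2\ge Z_t^2+2\alpha a^2(\psi_t-1)$. Episode $j$ therefore multiplies $Z^2$ by at least $1+2\alpha\epsilon^2\Pi_{k_j}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, after $P$ episodes we have:

$$\log\mathbb EZ^2\ge\mathbb E\log Z^2\ge-\log4+2\alpha\epsilon^2\sum_{j\le P}\mathbb E\Pi_{k_j}-4\alpha^2\epsilon^4B^2P$$

If $4\alpha\epsilon^2B^2\le\pi$, the right side is unbounded in $P$. Since $\mu$ is fixed, this contradicts Lemma 5. □

### 4.2 Proof of Theorem 1

*Proof of Theorem 1.* If $c>n/6$, the claim follows from $N\ge2$. Otherwise, let $T$ be the largest power of $2$ not exceeding $n/(6c)$. If $N>T$, then $cN\gtrsim n$ and we are done, so assume $N\le T$. For a profile $\gamma$, write:

$$\mathcal E(\gamma):=\operatorname{Av}\big[\|D_k^T(\gamma^k)\|^2\big]$$

Let $\tau\in[N,T)$ be a power of $2$. Let $\gamma:\mathbb Z\to[0,1]$ be $\lambda$-Lipschitz and vanish outside $[1,A]$, where $A\ge T$. The vector $D_k^T$ is the average of $\bar Y^\tau_{k+o+T}-\bar Y^\tau_{k+o}$ over $o\in\{0,\tau,\dots,T-\tau\}$. Apply Lemma 6 to each shifted profile $\gamma(\cdot-o)$, which vanishes outside $[1,2A]$. Bounding the $T/\tau$ short increments by Lemma 4 gives:

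$$\mathcal E(\gamma)\lesssim T\tau N^2\lambda^2+\frac A{\alpha^2\tau}\tag{4}$$

The profile $\varphi_0$ of Lemma 3 has unbounded support, so we split it by scale. Fix a power of two $\tau_0\in[N,T]$, and let $R\ge0$ be the least integer with $8^R\tau_0\ge T$. With $\varphi_r(a):=\min\{1,\max\{0,a/(4^rT)\}\}$, we have:

$$\varphi_0=\sum_{r<R}(\varphi_r-\varphi_{r+1})+\varphi_R$$

For $r<R$, apply (4) with $\lambda=1/(4^rT)$, $A=4^{r+1}T$ and $\tau=8^r\tau_0$:

$$\mathcal E(\varphi_r-\varphi_{r+1})\lesssim2^{-r}\Big(\frac{\tau_0N^2}T+\frac T{\alpha^2\tau_0}\Big)$$

For the last term, Lemma 4 with $\tau=T$ gives $\mathcal E(\varphi_R)\lesssim N^2/16^R\le\tau_0N^2/T$. By the triangle inequality and Lemma 3, there is an absolute constant $C_0$ such that:

$$\frac{T^2}n\le C_0\Big(\frac{\tau_0N^2}T+\frac T{\alpha^2\tau_0}\Big)\tag{5}$$

Lemmas 3 and 4 alone, with $\tau=T$, give $T^2/n\lesssim N^2$. This is the bound $cN\gtrsim\sqrt n$.

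Now set $\tau_*=\max\{N,\,2C_0n/(\alpha^2T)\}$. If $\tau_*>T$, then $\alpha T\lesssim\sqrt n$, so $n\alpha/c\lesssim\sqrt n\lesssim cN$ and the claim holds.

Otherwise, let $\tau_0$ be the least power of $2$ that is at least $\tau_*$. The last term of (5) is then at most half of the left side, so $T^3/n\lesssim\tau_*N^2$. There are two cases:

- If $\tau_*=N$, then $N\gtrsim T/n^{1/3}$, so $cN\gtrsim n^{2/3}$.
- If $\tau_*=2C_0n/(\alpha^2T)$, then $N\gtrsim\alpha T^2/n$, so $cN\gtrsim n\alpha/c$. □

### 4.3 Proof of Theorem 2

*Proof of Theorem 2.* The cost satisfies $c\le1+2\sum_{j\ge1}B_j/m_j\le1+2(2+\frac43)\le8$.

For $1\le j\le J$, put $\pi_j=2^{-(j-1)/2}+2^{-(J-j)/2}$. The parameters satisfy:

$$\sum_j\pi_j\le7,\qquad\frac{m_j^2}{B_j}\le m2^{1-j}\le m\pi_j^2,\qquad\frac{m_j}{B_j}\le2^{j-1}\le\sqrt m\,\pi_j^2\tag{6}$$

*Part (a).* Let $\delta$ denote a difference between the two runs. At the start of an iteration, with current iterate $x$, define:

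$$\xi_j:=\delta\big[v^{(j)}-\nabla F(\bar x_j)+\nabla F(\bar x_{j-1})\big],\qquad\theta_j:=B_j\|\xi_j\|^2,\qquad G:=\delta\nabla F(x)$$

$$\Gamma:=\frac1n\sum_i\|\delta\nabla f_i(x)\|^2,\qquad\Gamma_j:=\frac1n\sum_i\|\delta\nabla f_i(\bar x_j)\|^2$$

As in perturbed iterate analysis [14], we shift the iterate, here by the error that has yet to be applied:

$$z:=\delta x-\alpha S,\qquad S:=\sum_j(m_j-1)\xi_j$$

With $\nu=\alpha^2\sqrt m$, our Lyapunov function is:

$$\Psi:=\|z\|^2+30\nu\sum_j\pi_jm_j\theta_j+148\nu\sum_j\pi_jm_{j-1}\Gamma_{j-1}$$

Write $\Theta=\sum_j\pi_j\theta_j$ and $\Phi=\sum_j\pi_j\Gamma_{j-1}$. By (6) and Cauchy–Schwarz, $\|S\|^2\le7m\Theta$.

Expectations below are conditional on the current state, and $+$ marks the next state. Given that level $j$ is refreshed, $\xi_j^+$ has mean zero and $\theta_j^+$ has mean at most $2\Gamma+2\Gamma_{j-1}$. Hence:

$$\mathbb E[m_j\theta_j^+]\le m_j\theta_j-\theta_j+2\Gamma+2\Gamma_{j-1},\qquad\mathbb E[m_j\Gamma_j^+]=m_j\Gamma_j-\Gamma_j+\Gamma\tag{7}$$

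$$\mathbb E[m_j\xi_j^+]=(m_j-1)\xi_j,\qquad\mathbb E\|m_j(\xi_j^+-\xi_j)\|^2\le\frac{m_j}{B_j}(\theta_j+2\Gamma+2\Gamma_{j-1})$$

Since $z^+=\delta x-\alpha G-\alpha\sum_jm_j\xi_j^+$, we get $\mathbb Ez^+=z-\alpha G$. By Minkowski's inequality, (6) and Cauchy–Schwarz:

$$\mathbb E\|z^+-\mathbb Ez^+\|^2\le\alpha^2\,\mathbb E\Big\|\sum_jm_j(\xi_j^+-\xi_j)\Big\|^2\le7\nu(\Theta+14\Gamma+2\Phi)$$

For the mean, we use Lemma 1, $\|G\|^2\le\Gamma$, and $2\langle G,S\rangle\le\sqrt m(\Gamma+7\Theta)$:

$$\begin{aligned}\|z-\alpha G\|^2&=\|z\|^2-2\alpha\langle G,\delta x\rangle+2\alpha^2\langle G,S\rangle+\alpha^2\|G\|^2\\&\le\|z\|^2-\alpha\mu\|\delta x\|^2-\frac\alpha L\Gamma+\nu(2\Gamma+7\Theta)\end{aligned}$$

Also $\|\delta x\|^2\ge\frac12\|z\|^2-7\alpha^2m\Theta$ and $7\alpha\mu\sqrt m\le1$. Therefore:

$$\mathbb E\|z^+\|^2\le\Big(1-\frac{\alpha\mu}2\Big)\|z\|^2-\frac\alpha L\Gamma+\nu(15\Theta+100\Gamma+14\Phi)$$

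Adding (7) with the weights of $\Psi$ gives:

$$\mathbb E\Psi^+\le\Psi-\frac{\alpha\mu}2\|z\|^2-15\nu\Theta-74\nu\Phi+\Big(1556\nu-\frac\alpha L\Big)\Gamma$$

The last term is non-positive by the choice of $\alpha$. Since every $m_j\le n$, we obtain $\mathbb E\Psi^+\le(1-\rho)\Psi$. Finally:

$$\|\delta x\|^2\le2\|z\|^2+14\alpha^2m\Theta\le2\sqrt m\,\Psi$$

Initially, $\Psi\le(1+1036\nu nL^2)\|\delta x_0\|^2\le(2n/\sqrt m)\|\delta x_0\|^2$. This proves (a).

*Part (b).* Consider one run with step size $\eta$. Let $d_{k,j}=\mathbb E\|x_k-\bar x_j\|^2$, measured after the refreshes of iteration $k$, so that $d_{0,j}=0$. All sums over $k$ range over $k<K$. Young's inequality gives:

$$d_{k+1,j}\le\Big(1-\frac1{2m_j}\Big)d_{k,j}+2m_j\eta^2\mathbb E\|v_k\|^2,\qquad\text{so}\qquad\sum_kd_{k,j}\le4m_j^2\eta^2\sum_k\mathbb E\|v_k\|^2$$

By Lemma 2, $\mathbb E\|v_k-\nabla F(x_k)\|^2\le2L^2\sum_j(d_{k,j}+d_{k,j-1})/B_j$. By (6), $\sum_jm_{j-1}^2/B_j\le n^2/m+16m\le17n^2/m$. Thus:

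$$\sum_k\mathbb E\|v_k-\nabla F(x_k)\|^2\le\frac{272n^2L^2\eta^2}m\sum_k\mathbb E\|v_k\|^2$$

Smoothness gives:

$$F(x_{k+1})\le F(x_k)-\frac\eta2\|\nabla F(x_k)\|^2+\frac\eta2\|v_k-\nabla F(x_k)\|^2-\frac\eta2(1-\eta L)\|v_k\|^2$$

For $\eta=\sqrt m/(20nL)$, the last two terms have a non-positive expected sum. Hence $\sum_k\mathbb E\|\nabla F(x_k)\|^2\le2\Delta/\eta=40nL\Delta/\sqrt m$.

For $m=1$, take $\eta=1/(4Ln^{2/3})$ and write $G_k=\mathbb E\|\nabla F(x_k)\|^2$. Now $v_k$ is conditionally unbiased, with variance at most $L^2\|x_k-\bar x_0\|^2$. Therefore:

$$d_{k+1,0}\le\Big(1-\frac1{4n}\Big)d_{k,0}+2n\eta^2G_k$$

$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\frac{7\eta}8G_k+\frac{\eta^2L^3}2d_{k,0}$$

The first inequality gives $\sum_kd_{k,0}\le8n^2\eta^2\sum_kG_k$. The second then gives $\frac{13}{16}\eta\sum_kG_k\le\Delta$, so $\sum_kG_k\le8n^{2/3}L\Delta$. □

## 5 Discussion

In this note, we determined the trade-off between stability and non-convex complexity for difference estimators with $O(1)$ cost per iteration. To our knowledge, this is the first proof of the connection suggested in [4]. The mechanism is Lemma 6. On time scales beyond $1/(\alpha L)^2$, stability keeps the accumulated error from growing much faster than a martingale with the same short increments. Beating the rate $n^{2/3}$ requires exactly such persistent errors.

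The result has three limits. First, Definition 1 excludes gradient tables such as SAGA's, as well as schedules that adapt to observed gradients. Second, the non-convex bound concerns constant step sizes and the usual random-iterate output. Third, the unstable problems have Hessians that vary on very small scales, and we do not control their dimension or condition number. The trade-off could therefore differ under a quantitative bound on third derivatives. Theorem 1 also does not prevent sampling by arguments that avoid synchronous couplings, such as that of [9].
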